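\documentclass[11pt]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,mathtools}
\usepackage{microtype}
\usepackage{tikz,placeins}
\usepackage[hidelinks]{hyperref}

\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\cone}{cone}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\SC}{SC}
\DeclareMathOperator{\VS}{VS}
\DeclareMathOperator{\CC}{CC}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\cS}{\mathcal S}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\title[Adding all vertex cuts]{Adding All Vertex Cuts Can Be Exponentially Slower Than Selecting Them}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\begin{abstract}
Bhardwaj and Narayanan showed that polynomially many split rounds reach the integer hull of a rational pure-integer polyhedron. We prove that this fails when a round consists of all split cuts from feasible bases: a tetrahedron of encoding length $O(\log N)$ takes exactly $N$ such rounds. Even if a round imposes the integer hull of the tangent cone at every vertex, a polytope of dimension $O(d)$ and encoding length $O(d^2)$ takes $2^d$ rounds. In contrast, on every rational polytope, suitably selected split cuts of the tangent cones reach the integer hull in polynomially many rounds. The selection is an existence result and may use exponentially many cuts per round.
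\end{abstract}
\maketitle

\section{Introduction}
Let $P\subseteq\R^n$ be a rational polytope, and write $P_I=\conv(P\cap\Z^n)$. For $\pi\in\Z^n\setminus\{0\}$ and $k\in\Z$, the \emph{split} $(\pi,k)$ divides $\R^n$ into the open \emph{strip} $k<\pi^\top x<k+1$ and two closed \emph{branches}. A \emph{split cut} for a polyhedron is an inequality that holds at all its points outside the strip of one split. At a vertex $v$ of $P$, the constraints tight at $v$ define the \emph{tangent cone} $C_v(P)=v+\cone(P-v)$. We call a split cut for some $C_v(P)$ a \emph{vertex split cut} for $P$, and an inequality valid on some $C_v(P)\cap\Z^n$ a \emph{corner cut}. Adding all split cuts, all vertex split cuts, or all corner cuts to $P$ gives the closures $\SC(P)$, $\VS(P)$, and $\CC(P)$. They are rational polytopes~\cite{CKS,Schrijver86}, and
\begin{equation}\label{eq:chain}
P_I\subseteq\SC(P)\subseteq\VS(P),\qquad P_I\subseteq\CC(P)\subseteq\VS(P).
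\end{equation}
The \emph{split rank}, \emph{vertex split rank}, and \emph{corner rank} count the iterations of these closures needed to reach $P_I$. A Chv\'atal--Gomory cut is a vertex split cut at any vertex maximizing its left side, so all three ranks are at most the Chv\'atal rank.

Cuts read from a feasible simplex tableau are of this kind. The cone of a feasible basis contains the tangent cone at its vertex. Hence its Gomory mixed-integer cuts are vertex split cuts, and its intersection cuts~\cite{Balas71} and the facets of its corner polyhedron~\cite{Gomory69} are corner cuts. Andersen, Cornu\'ejols, and Li~\cite{ACL} proved that the split closure of a polyhedron is the intersection of the split closures of all its basis cones, feasible or not. Applied to each tangent cone, their theorem shows that $\VS(P)$ is exactly what the feasible bases give. The strength of a single round from feasible bases has been studied in~\cite{CL01,ACL,CMN}.

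Bhardwaj and Narayanan~\cite{BNrank} proved that a system of dense encoding length $L$ has split rank $O((L+1)^9)$. They also showed that the bound survives a restriction to cuts and splits of polynomial length. Their cuts are justified by a convex inequality that holds on a whole region of the relaxation, rather than by the constraints at one vertex. We ask whether a polynomial bound survives the restriction to vertex split cuts. If each round adds all of them, it fails already for four inequalities in three variables.

\begin{theorem}\label{thm:tetra}
For every integer $N\ge2$ there is a rational tetrahedron $T_N\subseteq\R^3$ of encoding length $O(\log N)$ whose vertex split rank is exactly $N$. Its split rank is two, and five vertex split cuts, added in two rounds, give its integer hull.
\end{theorem}

In fixed dimension the Chv\'atal rank is $2^{O(L)}$~\cite{CGST}. Thus the largest vertex split rank of a polytope in $\R^3$ is $2^{\Theta(L)}$. When the dimension is allowed to grow, no stronger family of cuts at the vertices restores a polynomial bound.

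\begin{theorem}\label{thm:corner}
For every integer $d\ge1$ there is a rational polytope $P_d\subseteq\R^{d+4}$, given by $O(d)$ inequalities of total dense encoding length $O(d^2)$, whose corner rank and vertex split rank are both $2^d$. Its split rank is one.
\end{theorem}

The split closure is monotone under inclusion, so omitting split cuts never saves a round. The closures $\VS$ and $\CC$ are not monotone, because a cut changes the vertices at which later cuts are derived. Our third theorem shows that on polytopes the superpolynomial delay can always be avoided by omitting cuts.

\begin{theorem}\label{thm:select}
There is a polynomial $p$ with the following property. For every rational polytope $P\subseteq\R^n$ of dense encoding length $L$, there are rational polytopes
\[
P=Q_0\supseteq Q_1\supseteq\dots\supseteq Q_r=P_I,\qquad r\le p(L),
\]
such that each $Q_{j+1}$ is obtained from $Q_j$ by adding finitely many vertex split cuts for $Q_j$.
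\end{theorem}

The polynomial does not depend on $n$, and no cut is ever discarded. Section~\ref{sec:encoding} shows that every cut and split can also be given polynomial length. For polytopes, and apart from the exponent, this strengthens both results of~\cite{BNrank}. We do not give an efficient selection rule. A round may contain exponentially many cuts, and a selected cut may be weaker than the strongest one available from its vertex and split.

Slow progress of repeated tableau cuts is familiar from computation~\cite{ZFB}, and Dey and Molinaro~\cite{DM} survey the theoretical questions raised by cut selection. Exponential lower bounds on the number of cuts are known for particular lexicographic Gomory algorithms~\cite{Pivot}. Theorems~\ref{thm:tetra} and~\ref{thm:corner} count rounds in which every feasible basis is used. The closest earlier construction is in~\cite[Theorem~1.1]{BNfixed}, where an arithmetic progression of splits gives exponentially many facets of the split closure of a tetrahedron. We use the same mechanism in the first round for $T_N$. To follow the later rounds, we arrange that the closure is a polygon and determine it exactly.

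\subsection*{Idea of the proof}
Consider a polygon in $0\le x\le1$ whose lower boundary has $N$ edges with regularly spaced slopes. A cut at a vertex can use only two adjacent edges. If all such cuts are added, they form a boundary of the same kind with $N-1$ edges. Each round therefore removes only one edge. For the lower bounds, we construct polytopes with short descriptions whose first closure is such a polygon, with $N$ exponentially large.

The same polygon suggests a better use of the cuts. An inequality that removes only one vertex, and no point on a branch, is a vertex split cut. We can therefore remove every second vertex in each round, as in the hierarchy of Dobkin and Kirkpatrick~\cite{DK}, and finish in $\lceil\log_2N\rceil$ rounds. Figure~\ref{fig:polygon} compares the two procedures.

\begin{figure}[!htb]
\centering
\begin{tikzpicture}[x=5cm,y=.46cm,font=\small,line join=round]
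\begin{scope}
  \node at (.55,8.8) {All cuts};
  \draw[gray] (0,8.3)--(0,-.3) node[below,text=black] {$x=0$};
  \draw[gray] (1,8.3)--(1,-.3) node[below,text=black] {$x=1$};
  \draw[thick] (0,8)--(.25,3)--(.3333,2)--(.5,1)--(1,0);
  \draw[red!65!black,thick] (0,8)--(.3333,3.3333)--(.5,2)--(1,0);
  \draw[red!65!black,thick] (0,8)--(.5,3)--(1,0);
  \draw[dashed] (0,8)--(1,0);
  \foreach \a/\b in {0/8,.25/3,.3333/2,.5/1,1/0}{\fill (\a,\b) circle(1.4pt);}
\end{scope}
\begin{scope}[shift={(1.35,0)}]
  \node at (.55,8.8) {Selected cuts};
  \draw[gray] (0,8.3)--(0,-.3) node[below,text=black] {$x=0$};
  \draw[gray] (1,8.3)--(1,-.3) node[below,text=black] {$x=1$};
  \draw[thick] (0,8)--(.25,3)--(.3333,2)--(.5,1)--(1,0);
  \draw[red!65!black,thick] (0,8)--(.3333,2)--(1,0);
  \draw[dashed] (0,8)--(1,0);
  \foreach \a/\b in {0/8,.25/3,.3333/2,.5/1,1/0}{\fill (\a,\b) circle(1.4pt);}
\end{scope}
\end{tikzpicture}
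\caption{The lower boundary of the polygon $\Pi_0$ of Section~\ref{sec:polygon}, for $N=4$ and $\beta=1$. The dashed segment bounds the integer hull. Adding all cuts lowers the number of edges by one. Adding weaker cuts halves it.}\label{fig:polygon}
\end{figure}
\FloatBarrier

For a general polytope, exponentially many splits may have to be treated at once, and the cuts for one split change the vertices needed by another. We use a convex function, following~\cite{BNrank}, to divide the passage from $P$ to $P_I$ into polynomially many thin layers. Within a layer, an inequality can remove only vertices that are close together. We group the vertices into clusters and color the clusters with polynomially many colors. Each cluster lies in one strip, and clusters of the same color are far apart. All clusters of one color can then be removed simultaneously by halving.

\section{Rounds on a polygon}\label{sec:polygon}
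Fix an integer $N\ge2$, a number $\beta\in\{1,2\}$, and an affine function $\bar y(x)$ whose values at $0$ and $1$ are integers greater than $2N$. For $0\le j\le N-1$ and $1\le k\le N-j$, let
\[
\ell_{k,j}(x)=2(k+j)(1-x)-\beta k(k-1)x,
\]
and define
\[
\Pi_j=\Bigl\{(x,y):0\le x\le1,\ \max_{1\le k\le N-j}\ell_{k,j}(x)\le y\le\bar y(x)\Bigr\}.
\]
Since $\ell_{k+1,j}(x)-\ell_{k,j}(x)=2\bigl(1-(\beta k+1)x\bigr)$, consecutive lines cross at $\xi_k=1/(\beta k+1)$. These numbers lie in $(0,1)$ and decrease strictly with $k$. Hence every line defines an edge, and $\Pi_j$ has one fractional vertex at $x=\xi_k$ for each $1\le k\le N-j-1$. Its other vertices are
\begin{equation}\label{eq:four}
(0,2N),\qquad(1,0),\qquad(0,\bar y(0)),\qquad(1,\bar y(1)).
\end{equation}
Thus $\Pi_{N-1}$ is the integer hull of every $\Pi_j$, and no earlier polygon is integral. We also regard $\Pi_j$ as a subset of $\R^n$ by setting all further coordinates to zero. The next lemma holds in either setting.

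\begin{lemma}\label{lem:polygon}
For $0\le j\le N-2$, we have $\VS(\Pi_j)=\CC(\Pi_j)=\Pi_{j+1}$.
\end{lemma}
\begin{proof}
The tangent cone $C$ at the vertex with $x=\xi_k$ is given, in the plane of the polygon, by $y\ge\ell_{k,j}(x)$ and $y\ge\ell_{k+1,j}(x)$. We have
\begin{equation}\label{eq:shift}
\ell_{k,j+1}(x)=\ell_{k,j}(x)+2(1-x)=\ell_{k+1,j}(x)+2\beta kx.
\end{equation}
The first equality shows that $y\ge\ell_{k,j+1}(x)$ on $C\cap\{x\ge1\}$, and the second shows the same on $C\cap\{x\le0\}$. This inequality is therefore a vertex split cut for each $k\le N-j-1$. Hence $\VS(\Pi_j)\subseteq\Pi_{j+1}$.

By~\eqref{eq:shift}, the quadrilateral $\{0\le x\le1,\ \ell_{k,j+1}(x)\le y\le\bar y(x)\}$ lies in $C$. It has integer vertices and contains $\Pi_{j+1}$. Thus $\Pi_{j+1}$ lies in $\Pi_j$ and satisfies every corner cut from a fractional vertex. The tangent cone at an integer vertex is its own integer hull, so it removes nothing. Hence $\Pi_{j+1}\subseteq\CC(\Pi_j)$, and~\eqref{eq:chain} completes the proof.
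\end{proof}

The remaining violation also decreases slowly. The missing inequality $y\ge2N(1-x)$ is violated by at most $2N$ on $\Pi_0$. On $\Pi_j$, it is still violated by $2(1-\xi_1)(N-1-j)\ge N-1-j$ at $x=\xi_1$.

\section{The lower bounds}\label{sec:lower}
By Lemma~\ref{lem:polygon}, a polytope whose first closure is $\Pi_0$ has rank exactly $N$. We construct one such polytope for vertex split cuts and another for corner cuts.

\subsection{The tetrahedron}
Let $M=64N^3$, and let $T_N$ be the set of $(x,y,z)\in\R^3$ satisfying
\begin{gather}
y\ge0,\qquad y+M\bigl(\tfrac14x+z\bigr)\ge\tfrac12,\qquad y+M(Nx+z)\ge2N,\label{eq:cone}\\
y\le8N(3-2x-4z).\label{eq:base}
\end{gather}
This system has encoding length $O(\log N)$. The inequalities~\eqref{eq:cone} define a cone $C$ with apex $v=(2/M,0,0)$ and extreme directions
\[
r_1=(4,0,-1),\qquad r_2=(-1/N,0,1),\qquad r_3=(0,M,-1).
\]
The function $3-2x-4z-y/(8N)$ has value $3-4/M$ at $v$. Along the three directions it decreases at rates $4$, $4-2/N$, and $8N^2-4$, each at least $3$. Thus $T_N$ is a tetrahedron whose other vertices are $v+s_ir_i$ with $0<s_i<1$. In particular, $|z|<1$ and $x>-1$ on $T_N$. Also $x+2z\le3/2$, by~\eqref{eq:base} and $y\ge0$. Therefore
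\begin{equation}\label{eq:cg}
z\le0,\qquad z\ge0,\qquad x\ge0,\qquad x+2z\le1
\end{equation}
are Chv\'atal--Gomory cuts for $T_N$. To check membership in $T_N$, we will use the following consequence of~\eqref{eq:base}:
\begin{equation}\label{eq:member}
C\cap\{x\le\tfrac54,\ y\le2N,\ z\le\tfrac1{16}\}\subseteq T_N.
\end{equation}

\begin{lemma}\label{lem:tetra}
With $\beta=2$ and $\bar y(x)=8N(3-2x)$, we have $\SC(T_N)=\VS(T_N)=\Pi_0$.
\end{lemma}
\begin{proof}
Let $k\in\{1,\dots,N\}$. The inequality $y+M(kx+z)\ge2k$ is a convex combination of the last two inequalities in~\eqref{eq:cone}. As $M\ge2k$, it implies
\begin{equation}\label{eq:mir}
y\ge2k(1-kx-z)
\end{equation}
when $kx+z\le0$. When $kx+z\ge1$, inequality~\eqref{eq:mir} follows from $y\ge0$. Thus~\eqref{eq:mir} is a split cut for $C=C_v(T_N)$. On $z=0$ it reads $y\ge\ell_{k,0}(x)$. Together with~\eqref{eq:base} and~\eqref{eq:cg}, these cuts give $\VS(T_N)\subseteq\Pi_0$.

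By~\eqref{eq:chain}, it remains to show that every vertex of $\Pi_0$ lies in $\SC(T_N)$. The four points~\eqref{eq:four} are integer points of $T_N$. A fractional vertex has the form
\[
w=(\xi,\omega,0),\qquad \xi=\frac1{2k+1},\qquad\omega=\frac{2k(k+1)}{2k+1},\qquad1\le k\le N-1.
\]
Hence $1/(2N-1)\le\xi\le1/3$ and $1\le\omega\le N$. Fix a split with normal $\pi$, and let $T'$ be the convex hull of the points of $T_N$ on its branches. We must prove $w\in T'$. Since $w\in T_N$, we may assume that $w$ lies in the strip.

If the second coordinate of $\pi$ is nonzero, then the points $w\pm(0,1,0)$ lie on the branches. They belong to $T_N$ by~\eqref{eq:member}, so $w\in T'$. We may therefore take $\pi=(p,0,q)$. Here $p\ne0$, because $\pi^\top w\notin\Z$, and after changing signs we have $p\ge1$. The point $w$ lies in the triangle with vertices $v$, $(0,2N,0)$, and $(1,0,0)$. The last two are in $T'$, so we may assume that $v$ also lies in the strip. Then $p(\xi-2/M)<1$. Since $\xi-2/M\ge1/(2N)$, we obtain $p<2N$ and $0<\pi^\top v=2p/M<1$. The strip is therefore $0<px+qz<1$, and $\lambda=p\xi$ lies in $(0,1)$.

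We next follow an extreme ray of $C$ to a point $w^0=(x_0,y_0,z_0)$ with $\pi^\top w^0=0$. Set
\[
w^0=v+\frac{2p}{qM}\,r_3\quad\text{if }p\le qN,\qquad
w^0=v+\frac{2pN}{(p-qN)M}\,r_2\quad\text{if }p>qN.
\]
In the first case, $q\ge1$ and $y_0=2p/q\le2N$. In the second, $p-qN\ge1$ and $y_0=0$. In both cases,
\[
|x_0|\le\frac{2p}M,\qquad|z_0|\le\frac{2pN}M,
\]
so $w^0\in T_N$ by~\eqref{eq:member}. Define $w^1=(x_1,0,z_1)$ by
\[
(1-\lambda)w^0+\lambda w^1=\bigl(\xi,(1-\lambda)y_0,0\bigr)=:w'.
\]
Since $\pi^\top w'=\lambda$, we have $\pi^\top w^1=1$. Using $\lambda=p\xi\ge p/(2N)$, we obtain
\[
\Bigl|x_1-\frac1p\Bigr|\le\frac{|x_0|}\lambda\le\frac1{16N^2},\qquad
|z_1|\le\frac{|z_0|}\lambda\le\frac1{16N}.
\]
As $p<2N$, it follows that $x_1-2/M\ge1/(4N)\ge4|z_1|$. Thus $w^1$ satisfies~\eqref{eq:cone}, and~\eqref{eq:member} gives $w^1\in T_N$. Hence $w'\in T'$.

Finally, we check that $(1-\lambda)y_0\le\omega$. This is immediate if $y_0=0$. Otherwise $p\le qN$, and $i=\lceil p/q\rceil$ satisfies $1\le i\le\min\{p,N\}$. Therefore
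\[
(1-\lambda)y_0=\frac{2p}q(1-p\xi)\le2i(1-i\xi)=\ell_{i,0}(\xi)\le\omega.
\]
Thus $w$ lies between $w'$ and the point $(\xi,\bar y(\xi),0)$ of the integer hull. Both belong to $T'$, and so does $w$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tetra}]
Lemmas~\ref{lem:polygon} and~\ref{lem:tetra} give $\VS^{j+1}(T_N)=\Pi_j$ for $0\le j\le N-1$. Hence the vertex split rank is $N$. The polygon $\SC(T_N)=\Pi_0$ is not integral, and the split on $x$ gives its integer hull. Hence the split rank is two.

Now add only the four cuts~\eqref{eq:cg} in the first round. They leave the polygon in $z=0$ given by $0\le x\le1$, $0\le y\le\bar y(x)$, and $y+MNx\ge2N$. At its vertex $v$, the inequalities $y\ge0$ and $y+MNx\ge2N$ are tight. The former implies $y\ge2N(1-x)$ when $x\ge1$, and the latter implies it when $x\le0$. This fifth cut gives $\Pi_{N-1}$.
\end{proof}

\subsection{Corner cuts}
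In fixed dimension, integer hulls have polynomially many facets~\cite{CHKM}, so one corner round cannot create exponentially many edges. We use additional variables to describe the edges of $\Pi_0$ compactly. The description folds a parabola repeatedly, an idea taken from the extended formulations in~\cite{BTN,BFMP}.

Let $N=2^d$ and $N_i=2^{d-i}$ for $0\le i\le d$. For $t=(t_0,\dots,t_d)$, let
\[
\tau(t)=(N+1)t_0-\sum_{i=1}^dN_it_i,
\]
and let $G$ be the set of $t$ with $t_d\ge0$ and $t_i\le\min\{t_{i-1},N_{i-1}-t_{i-1}\}$ for $1\le i\le d$.

\begin{lemma}\label{lem:fold}
Let $k\in\{1,\dots,N\}$. Then $\tau(t)\ge2kt_0-k(k-1)$ on $G$. Moreover, $G$ contains an integer point with $t_0=k$, $0\le t_i\le k$ for all $i$, and $\tau(t)=k(k+1)$.
\end{lemma}
\begin{proof}
Let $\varphi_i\colon\R\to\R$ interpolate $s(N_i-s)$ linearly between consecutive integers. Then $\varphi_{i-1}(s)=\varphi_i(s)+N_is$. The function $\varphi_{i-1}$ is concave and symmetric about $N_i$, so it is nondecreasing on $(-\infty,N_i]$. For $t\in G$, we have $t_i\le\min\{t_{i-1},N_{i-1}-t_{i-1}\}\le N_i$. Hence
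\[
\varphi_{i-1}(t_{i-1})\ge\varphi_{i-1}(t_i)=\varphi_i(t_i)+N_it_i,
\]
with equality when $t_i$ equals the minimum. Since $0\le t_d\le1$, we have $\varphi_d(t_d)=0$. Summing over $i$ gives $\tau(t)\ge(N+1)t_0-\varphi_0(t_0)$. The right side is the convex interpolant of $t_0(t_0+1)$, and its piece on $[k-1,k]$ is $2kt_0-k(k-1)$. This proves the inequality. For the integer point, start from $t_0=k$ and let each $t_i$ equal the minimum. By induction, $0\le t_i\le\min\{k,N_i\}$, and equality holds throughout.
\end{proof}

Now let $M=10N^2$. Let $\Sigma$ be the polytope of all $(x,y,t)$ satisfying
\begin{gather}
0\le x\le1,\qquad|y|\le2N^2,\qquad|t_i|\le N\quad(0\le i\le d),\qquad t_0\ge-1,\label{eq:box}\\
t_d\ge x-1,\qquad t_i\le t_{i-1}+1-x,\qquad t_i\le N_{i-1}-t_{i-1}\quad(1\le i\le d),\label{eq:folded}\\
y\ge2N(1+t_0)-Mx,\label{eq:left}\\
y\ge\tau(t)-M(1-x).\label{eq:right}
\end{gather}
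At $x=1$, the inequalities~\eqref{eq:folded} say that $t\in G$. By~\eqref{eq:box}, we have $2N(1+t_0)\le3N^2$ and $\tau(t)\le2N^2$. Equality in~\eqref{eq:left} thus requires $x\le1/2$, while equality in~\eqref{eq:right} requires $x\ge3/5$. These two inequalities are therefore never tight at the same point of $\Sigma$.

We add one vertex at which both are tight. With a new coordinate $z$, place $\Sigma$ in the hyperplane $z=0$, and let $v$ be the point $(x,y,t,z)=(\frac12,0,0,1)$. Let $C=v+\cone(\Sigma-v)$. To describe $C$, replace each inequality $\sigma(x,y,t)\ge0$ of $\Sigma$ by its \emph{lift} $\sigma(x,y,t)\ge z\,\sigma(\frac12,0,0)$. In particular, $z/2\le x\le1-z/2$ on $C$. Define
\begin{equation}\label{eq:Pd}
P_d=C\cap\{z\ge0\}\cap\{|t_i|\le x,\ |t_i|\le1-x\text{ for }0\le i\le d\}.
\end{equation}
This system has $O(d)$ rows and $O(d)$ nonzero entries, each of $O(d)$ bits. Its dense encoding length is therefore $O(d^2)$. The inequalities added in~\eqref{eq:Pd} are strict at $v$, so $v$ is a vertex of $P_d$ and $C_v(P_d)=C$.

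\begin{lemma}\label{lem:corner}
With $\beta=1$ and $\bar y\equiv2N^2$, we have $\VS(P_d)=\CC(P_d)=\Pi_0$.
\end{lemma}
\begin{proof}
We first derive $\Pi_0$ by vertex split cuts, all from the split with branches $x\le0$ and $x\ge1$. The two points with $x=\frac12$, $y=z=0$, and $t=\pm(\frac12,\dots,\frac12)$ belong to $P_d$. Thus the maximum of $t_i$ on $P_d$ is $\frac12$. At a maximizing vertex, both $t_i\le x$ and $t_i\le1-x$ are tight, so $t_i\le0$ is a vertex split cut. The same argument gives $t_i\ge0$. Both branches in $C$ satisfy $z\le0$, so this is a vertex split cut as well.

For $1\le k\le N$, let $f_k=y-2kt_0-\ell_{k,0}(x)$. On $\Sigma\cap\{x=0\}$, we have $f_k\ge0$ by~\eqref{eq:left} and $t_0\ge-1$. On $\Sigma\cap\{x=1\}$, we have $f_k\ge0$ by~\eqref{eq:right} and Lemma~\ref{lem:fold}. These two nonempty sets are obtained from the branches in $C$ by imposing $z\ge0$. By Farkas' lemma, each branch in $C$ satisfies $f_k\ge\mu z$ for some $\mu\ge0$. Since $z\le0$ on both, the larger multiplier works for both. This gives a vertex split cut that reads $y\ge\ell_{k,0}(x)$ when $t=0$ and $z=0$. Hence $\VS(P_d)\subseteq\Pi_0$.

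By~\eqref{eq:chain}, it remains to prove that the integer hull of every tangent cone contains $\Pi_0$. The four points~\eqref{eq:four} lie in $P_d$. Consider first the cone $C$. For $1\le k\le N-1$, let $t$ be the integer point of Lemma~\ref{lem:fold}. In the coordinates $(x,y,t)$, the $k$th fractional vertex of $\Pi_0$ is
\[
\Bigl(\frac1{k+1},\,k,\,0\Bigr)=\frac k{k+1}\Bigl(0,\,0,\,-\frac tk\Bigr)+\frac1{k+1}\bigl(1,\,k(k+1),\,t\bigr).
\]
The second point on the right is an integer point of $\Sigma$. The first lies in the cube given by $x=y=0$, $t_0=-1$, and $-1\le t_i\le0$ for $i\ge1$. This cube has integer vertices and lies in $\Sigma$. Thus the integer hull of $C$ contains $\Pi_0$.

Let $v'\ne v$ be another vertex of $P_d$. It lies on a segment from $v$ to a point of $\Sigma$, so the lifts of~\eqref{eq:left} and~\eqref{eq:right} are not both tight at $v'$. In the plane $t=0$, $z=0$, the integer point $(0,2)$ satisfies every constraint of $P_d$ except the lift of~\eqref{eq:left}. If that constraint is not tight, then $(0,2)\in C_{v'}(P_d)$. Together with~\eqref{eq:four}, this point spans the quadrilateral $\{0\le x\le1,\ \ell_{1,0}(x)\le y\le\bar y\}$, which contains $\Pi_0$. Similarly, $(1,-N(N-1))$ violates only the lift of~\eqref{eq:right}. If that constraint is not tight, the same argument applies with $\ell_{N,0}$ in place of $\ell_{1,0}$.
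\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:corner}]
By Lemmas~\ref{lem:polygon} and~\ref{lem:corner}, both closures give $\Pi_j$ after $j+1$ rounds. Both ranks are therefore $N=2^d$. The points of $P_d$ with $x\le0$ or $x\ge1$ form two segments with the integer endpoints~\eqref{eq:four}. Since the vertex $v$ is fractional, the split rank is one.
\end{proof}

The cuts constructed in Lemmas~\ref{lem:polygon} and~\ref{lem:corner} use only the integrality of $x$. Declaring the other variables continuous can only enlarge the hulls of the tangent cones. The same $2^d$ relaxations therefore arise when $P_d$ is read as a mixed-integer program with one binary variable.

\section{Selecting the cuts}\label{sec:select}
We now prove Theorem~\ref{thm:select}. From here on, $x,y,z$ denote points of $\R^n$, and a \emph{selected round} adds finitely many vertex split cuts for the current polytope.

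\subsection{Removing a thin layer}
We first need a condition under which a split cut can be justified at a single vertex. It suffices that all the vertices it removes lie at one level of the split.

\begin{lemma}\label{lem:level}
Let $Q$ be a polytope and let $\ell$ be affine. Suppose $Q\cap\{\ell>0\}$ is nonempty and lies in the strip of a split $(\pi,k)$. If $\pi^\top x$ has the same value at all vertices of $Q$ with $\ell>0$, then $\ell\le0$ is a vertex split cut for $Q$ from this split.
\end{lemma}
\begin{proof}
Let $v$ be a vertex maximizing $\ell$, and let $f=\pi^\top v$. Then $\ell(v)>0$ and $k<f<k+1$. The affine function
\[
h(x)=\ell(x)-\ell(v)\,\frac{k+1-\pi^\top x}{k+1-f}
\]
vanishes at $v$. We claim that $h(w)\le0$ at every vertex $w$. If $\pi^\top w\le f$, then $h(w)\le\ell(w)-\ell(v)\le0$. If $f<\pi^\top w\le k+1$, then $h(w)\le\ell(w)\le0$ by hypothesis. If $\pi^\top w>k+1$, the segment $[v,w]$ contains a point $w'$ with $\pi^\top w'=k+1$. This point is outside the strip, so $h(w')=\ell(w')\le0$. Since $h(v)=0$, we again have $h(w)\le0$.

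Thus $h\le0$ on $Q$ with equality at $v$, and so $h\le0$ on $C_v(Q)$. This implies $\ell\le0$ on the branch $\pi^\top x\ge k+1$ in $C_v(Q)$. Replacing $(\pi,k)$ by $(-\pi,-k-1)$ gives the other branch.
\end{proof}

With a single split, Lemma~\ref{lem:level} lets us remove every second level in one round. To do this for many splits at once, we separate the vertices by the ball-growing procedure used for network decompositions~\cite{Awerbuch,LS}. The number of colors it needs is logarithmic in the number of vertices.

\begin{lemma}\label{lem:layer}
Let $Q'\subseteq Q$ be rational polytopes, where $Q'$ may be empty and $Q$ has fewer than $2^B$ vertices for an integer $B\ge1$. Let $\delta$ be a metric on $Q$, and let $\rho>0$. Suppose that
\begin{enumerate}
\item[(i)] every convex subset of $Q\setminus Q'$ has diameter at most $\rho$;
\item[(ii)] for every vertex $x$ of $Q$ outside $Q'$, some split has $\{y\in Q:\delta(x,y)\le B\rho\}$ in its strip.
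\end{enumerate}
Then $Q'$ can be obtained from $Q$ in at most $B^2$ selected rounds that use only the splits in~\textup{(ii)}.
\end{lemma}
\begin{proof}
We color the vertices of $Q$ outside $Q'$ in successive passes. At the start of a pass, let $W$ be the set of uncolored ones. While $W\ne\varnothing$, choose $x\in W$ and let $W_r=\{y\in W:\delta(x,y)\le r\rho\}$. Some integer $r$ with $0\le r\le B-1$ satisfies $|W_{r+1}|\le2|W_r|$, since otherwise $|W_B|>2^B$. Declare $W_r$ a \emph{cluster} with center $x$, give it the color of this pass, and delete all of $W_{r+1}$ from $W$. By the triangle inequality, points in different clusters of one color are more than $\rho$ apart. Each pass colors at least half of the uncolored vertices, so at most $B$ colors are used.

We remove the colors in order, using $B$ rounds for each. Fix a color, and let $Z$ be the convex hull of $Q'$ and the vertices of later colors. The current polytope is the convex hull of $Z$ and the clusters of the fixed color. For each such cluster $U$, let $\pi_U$ be the normal of the split that~(ii) assigns to its center. List the distinct values of $\pi_U^\top x$ on $U$ as $f_{U,1}<f_{U,2}<\cdots$, and define the slices
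\begin{equation}\label{eq:slices}
S_{U,i}=\conv(U)\cap\{x:\pi_U^\top x=f_{U,i}\}.
\end{equation}
For $0\le b\le B$, let $Q^b$ be the convex hull of $Z$ and all slices $S_{U,i}$ of this color for which $2^b$ divides $i$. These rational polytopes are nested, and $Q^0$ is the current polytope. Since every index satisfies $1\le i<2^B$, we have $Q^B=Z$. It suffices to show that an inequality $\ell\le0$ valid on $Q^{b+1}$ but not on $Q^b$ is a vertex split cut for $Q^b$.

The convex set $K=Q\cap\{\ell>0\}$ is disjoint from $Q'$, so its diameter is at most $\rho$. A vertex of $Q^b$ in $K$ lies in a slice $S_{U,i}$ with $i$ an odd multiple of $2^b$. Then $\ell$ is positive somewhere on $\conv(U)$, and hence at a point of $U$. Since $K$ cannot meet two clusters of one color, the cluster $U$ is the same for all these vertices. Every point of $K$ is within distance $(B-1)\rho+\rho$ of the center of $U$. Thus $K$ lies in the strip assigned to that center.

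Suppose two vertices of $Q^b$ in $K$ lie in slices with indices $i<i'$. Both indices are odd multiples of $2^b$, so $i<i+2^b<i'$. The segment between the two vertices then meets $S_{U,i+2^b}\subseteq Q^{b+1}$. This is impossible because $\ell>0$ on that segment. Hence all vertices of $Q^b$ in $K$ lie in one slice, and Lemma~\ref{lem:level} applies.
\end{proof}

\subsection{The metric and the splits}
We may assume that $n\ge1$ and that $P=\{x:a_i^\top x\le b_i,\ 1\le i\le m\}$ is nonempty and has integer data. Below, \emph{polynomial} means bounded by a fixed polynomial in $L$. If $P_I\ne\varnothing$, write $P_I=\{x:g_j(x)\le0,\ j\in J\}$, where the distinct nonconstant affine functions $g_j$ have integer coefficients of polynomial length~\cite[Lemma~4]{BNrank}. Then $\log|J|$ is polynomial. If $P_I=\varnothing$, take the single function $g_1\equiv1$. Let $g=\max_jg_j$ and $H_0=\max\{1,\lceil\max_Pg\rceil\}$. The vertices of $P$ have polynomial length, so $\log H_0$ is polynomial.

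Fix $H$ with $1\le H\le H_0$ such that $P_H=P\cap\{g\le H\}$ is nonempty. Let $\cS$ be the family of affine functions
\[
b_i+1-a_i^\top x\quad(1\le i\le m),\qquad 2H-g_j(x)\quad(j\in J).
\]
The first $m$ are the shifted slacks of~\cite{BNrank}. There is an integer $S\ge2$ of polynomial length, independent of $H$, such that $1\le\sigma\le S$ on $P_H$ for all $\sigma\in\cS$. The gradients span $\R^n$ because $P$ is bounded. For $x,y\in P_H$ and $e\in\R^n$, define
\[
\delta(x,y)=\max_{\sigma\in\cS}\Bigl|\log\frac{\sigma(y)}{\sigma(x)}\Bigr|,\qquad
\|e\|_x=\max_{\sigma\in\cS}\frac{|\nabla\sigma^\top e|}{\sigma(x)}.
\]

In~\cite{BNrank}, each inequality $g_j\le0$ is treated separately with its own logarithmic barrier. Without monotonicity, we must treat all of them with one function. A sum over $\cS$ could have exponentially many terms, so we use a variant of the volumetric barrier~\cite{Vaidya}. For a set $I$ of $n$ members of $\cS$ with independent gradients, let $D_{I,x}$ have rows $\nabla\sigma^\top/\sigma(x)$, $\sigma\in I$. Set
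\[
F_I(x)=\log|\det D_{I,x}|=c_I-\sum_{\sigma\in I}\log\sigma(x),\qquad F(x)=\max_IF_I(x),
\]
where $c_I$ is a constant. Each $F_I$, and hence $F$, varies by at most $n\log S$ on $P_H$. Write $D_x=D_{I,x}$ for a set $I$ attaining the maximum at $x$. By Cramer's rule and maximality, every row $\nabla\sigma^\top/\sigma(x)$ is a combination of the rows of $D_x$ with coefficients in $[-1,1]$. Thus $\|D_xe\|_\infty\le\|e\|_x\le\|D_xe\|_1$, and so
\begin{equation}\label{eq:norms}
n^{-1/2}\|D_xe\|_2\le\|e\|_x\le n^{1/2}\|D_xe\|_2.
\end{equation}

We find splits as in~\cite{BNrank}, from the following form of Banaszczyk's theorem~\cite{Ban}, stated in~\cite[Lemma~2]{BNrank}. If $\Lambda\subseteq\R^n$ is a lattice of full rank and $w\notin\Lambda$, then its dual lattice contains a vector $u\ne0$ with
\begin{equation}\label{eq:ban}
\dist(u^\top w,\Z)\ge\frac{\|u\|_2\dist(w,\Lambda)}{6n}.
\end{equation}

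\begin{lemma}\label{lem:metric}
Let $\eta=1/(40n^2)$.
\begin{enumerate}
\item[(a)] If $x\in P_H$ and $g(x)\ge H/2$, then some split of polynomial encoding length has the set $\{y\in P_H:\delta(x,y)\le\eta\}$ in its strip.
\item[(b)] If $y,z\in P_H$ have midpoint $x$, then
\[
\frac{F(y)+F(z)}2-F(x)\ge\frac{\min\{\delta(y,z),1\}^2}{18n}.
\]
\end{enumerate}
\end{lemma}
\begin{proof}
For~(a), suppose $z\in\Z^n$ and $\|z-x\|_x<1/3$. Then $0<\sigma(z)<\frac43\sigma(x)$ for every $\sigma\in\cS$. The lower bounds give $a_i^\top z<b_i+1$ for all $i$, so $z\in P$. For an index $j$ with $g_j(x)\ge H/2$, the upper bound gives $2H-g_j(z)<2H$. Thus $g_j(z)>0$, which is impossible at an integer point of $P$. By~\eqref{eq:norms}, we conclude that $\dist(D_xx,D_x\Z^n)\ge1/(3\sqrt n)$.

Apply~\eqref{eq:ban} to $\Lambda=D_x\Z^n$ and $w=D_xx$. The vector $\pi=D_x^\top u$ is a nonzero integer vector, and
\[
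\dist(\pi^\top x,\Z)\ge\frac{\|u\|_2}{18n^{3/2}}.
\]
If $\delta(x,y)\le\eta$, then $\|y-x\|_x\le\exp(\eta)-1\le2\eta$. Hence
\[
|\pi^\top(y-x)|\le2\eta\sqrt n\,\|u\|_2=\frac{\|u\|_2}{20n^{3/2}}<\dist(\pi^\top x,\Z).
\]
So $y$ lies in the strip of $(\pi,\lfloor\pi^\top x\rfloor)$. Since the distance to $\Z$ is at most $1/2$, we also have $\|u\|_2\le9n^{3/2}$. As $\sigma(x)\ge1$, the entries of $D_x$ are bounded in absolute value by those of the gradients. Thus $\pi$ has polynomial length, and so does $\lfloor\pi^\top x\rfloor$ because $x\in P$.

For~(b), write $\sigma(y)=(1+\theta_\sigma)\sigma(x)$ and $\sigma(z)=(1-\theta_\sigma)\sigma(x)$. Let $\theta=\max_\sigma|\theta_\sigma|=\|y-x\|_x<1$, and let $I$ be the set defining $D_x$. Since $F\ge F_I$ with equality at $x$,
\[
\frac{F(y)+F(z)}2-F(x)\ge-\frac12\sum_{\sigma\in I}\log(1-\theta_\sigma^2)\ge\frac12\|D_x(y-x)\|_2^2\ge\frac{\theta^2}{2n}.
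\]
Finally, $\delta(y,z)=\log\frac{1+\theta}{1-\theta}$, so $\theta=\tanh(\delta(y,z)/2)\ge\min\{\delta(y,z),1\}/3$.
\end{proof}

\subsection{The round bound}\label{sec:roundbound}
Lemma~\ref{lem:metric} supplies the two hypotheses of Lemma~\ref{lem:layer} for the region between nearby level sets of $F$ plus a positive multiple of $g$. It remains to replace these level sets by polytopes and to count their vertices.

\begin{proof}[Proof of Theorem~\ref{thm:select}]
Let $B\ge1$ be an integer, chosen below, and put
\[
\rho=\frac\eta B,\qquad\gamma=\frac{\rho^2}{54n},\qquad\Delta=\lceil n\log S\rceil+3.
\]
Then $1/\gamma=86400\,n^5B^2$ is an integer. We perform one \emph{stage} for each value $H=(3/4)^\nu H_0\ge1$, $\nu=0,1,\dots$, so the number $a$ of stages is polynomial. A stage starts from a polytope $R$ with $P_I\subseteq R\subseteq P_H$, the first one from $R=P$. It ends with $g\le3H/4$. We stop if the relaxation becomes empty.

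We first approximate $F$ by a polyhedral function. Replace $-\log s$ by the maximum of its tangents at the points $1,1+\gamma,1+2\gamma,\dots$ below $S$. There are at most $S/\gamma$ such points. The error on $[1,S]$ is at most $\gamma^2/2$, since the second derivative is at most one there. This changes $F$ by at most $n\gamma^2/2\le\gamma/2$ on $P_H$, and turns it into a maximum of at most $(|\cS|S/\gamma)^n$ affine functions. Round their coefficients to rationals so that their values on $P$ change by at most $\gamma/2$. The resulting maximum $\widehat F$ satisfies $|\widehat F-F|\le\gamma$ on $P_H$. By the choice of $\Delta$, there is an integer $\kappa$ with $-\Delta\le\widehat F-\kappa\le0$ on $P_H$. Define
\begin{equation}\label{eq:layers}
\Phi=\widehat F-\kappa+\frac{4\Delta}H\,g,\qquad
R_i=R\cap\{\Phi\le4\Delta-i\gamma\}\quad(0\le i\le2\Delta/\gamma).
\end{equation}
Since $g\le H$ on $R$, we have $R_0=R$. A point of $R\setminus R_i$ has $\Phi>2\Delta$, and hence $g>H/2$. In particular, every $R_i$ contains $P_I$. The last polytope satisfies $\Phi\le2\Delta$, and hence $g\le3H/4$, as required.

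We can now choose $B$. Every $R_i$, in every stage, is the intersection of $P$ with at most one sublevel set from each stage. It is therefore defined by at most
\[
m'=m+a|J|\bigl((m+|J|)S/\gamma\bigr)^n
\]
inequalities, and it has at most $(m')^n$ vertices. Substituting the value of $\gamma$ gives
\[
n\log_2m'\le p_0+2n^2\log_2B\le p_0+4n^2\sqrt B,
\]
where $p_0$ is a polynomially bounded positive integer that does not depend on $B$. For $B=(p_0+4n^2+1)^2$, the right side is less than $B$. Thus $B$ and $1/\gamma$ are polynomial, and every $R_i$ has fewer than $2^B$ vertices.

We apply Lemma~\ref{lem:layer} with $Q=R_i$ and $Q'=R_{i+1}$. Let $y,z$ lie in a convex subset of $R_i\setminus R_{i+1}$, and let $x$ be their midpoint. The values of $\Phi$ at all three points lie in an interval of length $\gamma$. Since $g$ is convex and $|\widehat F-F|\le\gamma$,
\[
\frac{F(y)+F(z)}2-F(x)\le\frac{\Phi(y)+\Phi(z)}2-\Phi(x)+2\gamma\le3\gamma=\frac{\rho^2}{18n}.
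\]
As $\rho<1$, Lemma~\ref{lem:metric}(b) gives $\delta(y,z)\le\rho$. This is hypothesis~(i). A vertex of $R_i$ outside $R_{i+1}$ has $g>H/2$, and $B\rho=\eta$. Thus Lemma~\ref{lem:metric}(a) gives hypothesis~(ii). Hence at most $B^2$ selected rounds lead from $R_i$ exactly to $R_{i+1}$.

After the last stage, $g<1$ on the relaxation. If $P_I=\varnothing$, then $g\equiv1$, so the relaxation is empty. Otherwise each $g_j\le0$ is a Chv\'atal--Gomory cut, and one more selected round gives $P_I$. The total number of rounds is at most $1+2a\Delta B^2/\gamma$, which is polynomial.
\end{proof}

\section{Encoding the selected cuts}\label{sec:encoding}
A cut computed from a vertex can be longer than the constraints defining that vertex, and this growth could compound over many rounds. In our construction it does not. Each application of Lemma~\ref{lem:layer} ends at a polytope $R_i$ that is defined directly from the input and that implies all the cuts used to reach it.

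\begin{proposition}\label{prop:encoding}
In Theorem~\ref{thm:select}, every cut and the split that justifies it can be chosen with encoding length bounded by a fixed polynomial in $L$.
\end{proposition}
\begin{proof}
The affine pieces approximating $F$ in Section~\ref{sec:roundbound} have coefficients of magnitude at most $2^{\operatorname{poly}(L)}$, and the same bound holds for the coordinates of points of $P$. Since $1/\gamma$ is polynomial, polynomially many binary digits suffice in the rounding that defines $\widehat F$. The numbers $\kappa$, $\Delta$, $\gamma$, and $H$, and the coefficients of each $g_j$, also have polynomial length. By~\eqref{eq:layers}, one polynomial therefore bounds the length of every defining inequality of every $R_i$. The vertices of these polytopes then have polynomial length as well~\cite[Theorem~10.2]{Schrijver86}.

The splits used within a stage have polynomial length by Lemma~\ref{lem:metric}(a). A vertex of a slice~\eqref{eq:slices} is either a vertex of $R_i$ or the point where a segment between two such vertices crosses the slicing hyperplane. That hyperplane has normal $\pi_U$ and passes through a vertex of $R_i$. Thus every intermediate polytope $Q^b$ in Lemma~\ref{lem:layer} is the convex hull of points of polynomial length. By~\cite[Theorem~10.2]{Schrijver86} again, it has a description by inequalities of polynomial length. The proof of Lemma~\ref{lem:layer} applies to each inequality in this description of $Q^{b+1}$ that is not already valid on $Q^b$, so we may take these as the cuts. In the last round, both the cuts $g_j\le0$ and their splits are given by the coefficients of the functions $g_j$.
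\end{proof}

\section*{AI use disclosure}
This manuscript, including its results and proofs, was produced by an AI system.

\end{document}
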